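# How Far Back Does Bootstrap-Based Window Selection Look?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap-based adaptive window selection (BAWS) forecasts a risk measure from the longest look-back window that passes a family of pairwise tests, all run at one level $\beta$. We ask how long this window is when the data contain no structural change. For stationary data it converges in distribution to a finite random variable $K$, so the cumulative excess risk grows linearly. For i.i.d. data, exact bootstrap thresholds and a sufficiently large minimum window, we prove the Pareto law $\mathbb P(K\ge n)\sim cn^{-\lambda}$, where $\lambda$ is a Dirichlet eigenvalue of an Ornstein–Uhlenbeck operator. We also approximate the probability that a window passes all its tests, with relative error that vanishes uniformly in the window length. The procedure has a phase transition at an explicit level $\beta_c<0.683$: the entire history is selected on infinitely many dates if and only if $\beta\ge\beta_c$. The results cover the mean, the Value-at-Risk (VaR), and the pair of VaR and Expected Shortfall.

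## 1 Introduction

A historical forecast of Value-at-Risk (VaR) or Expected Shortfall (ES) depends on how much of the past is used. An adaptive rule should shorten its window after a structural break and let it grow in calm periods. The second task matters for tail risk, where few observations in any window are informative.

The stability principle of Huang and Wang (2025), which builds on Lepskii (1991), selects the longest window whose estimate is not rejected by any shorter window. Their thresholds carry a factor logarithmic in the current date, and their regret bounds are optimal up to logarithms. Spokoiny (2009) calibrates the critical values of a related VaR procedure jointly under a homogeneous model. Li, Lyu and Wang (2026) introduce bootstrap-based adaptive window selection (BAWS), in which each threshold is a bootstrap quantile at one fixed level $\beta$. They interpret $\beta$ for a single comparison and show that windows crossing a large break are rejected. For the full procedure they give a Bonferroni bound and leave the meaning of $\beta$ open.

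We ask how far back BAWS looks when nothing changes. Repeated tests at a fixed level eventually reject a true hypothesis (Robbins, 1952), so one may expect the window to stop growing. We show that it does, and that $\beta$ determines the Pareto index of its limiting length (Theorem 1). We then follow the procedure over time. It returns to the full sample infinitely often exactly when the limiting threshold is at least the mean of the limiting excess loss, including the case of equality (Theorem 2).

The closest earlier results concern exit times from square-root boundaries. Blackwell and Freedman (1964) and Chow, Robbins and Teicher (1965) found that the mean exit time of a standardized random walk from $\pm z\sqrt n$ becomes infinite at $z=1$. Breiman (1967) obtained the exact power tail through an Ornstein–Uhlenbeck process; see also Shepp (1967). Greenwood and Perkins (1983) allow deterministic boundaries asymptotic to $\pm z\sqrt n$, with a slowly varying factor in the tail. Denisov, Sakhanenko, Terveer and Wachtel (2025) obtain exact asymptotics for shifted one-sided boundaries. The same exponent governs Brownian slow points (Davis, 1983; Perkins, 1983; Bass and Burdzy, 1996), and our full-sample dates are a statistical counterpart of those points. In dimension one our exponent is Breiman's.

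These results do not apply to BAWS, for three reasons. The boundaries are bootstrap regions computed from the same data as the path. The estimators are nonlinear, possibly multivariate, and not Markov. Finally, the selected window is not an exit time, since a window can be accepted after a shorter one was rejected. We obtain asymptotics with a constant prefactor despite these features. As in Denisov and Wachtel (2015), a coupling transfers the problem to Brownian motion. The main step is to show that, even on the rare event of a long window, the three features matter only near the shortest and longest scales.

Section 2 describes the procedure and defines the exponent. Section 3 states the main results, and Section 4 applies them to VaR and ES. Section 5 concludes. The longer proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem setup

Let $(X_t)_{t\in\mathbb Z}$ be stationary; outside Section 3.1 it is i.i.d. Let the loss $\ell(x,\theta)$ be continuous in $\theta\in\mathbb R^d$, and let $\theta^*$ be the unique minimizer of $F(\theta)=\mathbb E\,\ell(X_t,\theta)$. For a window of length $i$ at date $t$, put
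$$
f_{t,i}(\theta)=\frac1i\sum_{j=1}^i\ell(X_{t-j},\theta).
$$
Let $\hat\theta_{t,i}$ be a minimizer, chosen as a symmetric function of the sample, and let $\hat\theta^{(b)}_{t,i}$ be the same function of a resample drawn with replacement. The threshold $\tau(t,i)$ is the $\beta$-quantile, $0<\beta<1$, of the conditional law of $f_{t,i}(\hat\theta^{(b)}_{t,i})-f_{t,i}(\hat\theta_{t,i})$. We use the exact quantile until Section 3.4. Window $i$ accepts the closed set
$$
\mathcal C_{t,i}=\{\theta: f_{t,i}(\theta)-f_{t,i}(\hat\theta_{t,i})\le\tau(t,i)\}.
$$

The candidate set $\mathcal K\subseteq\mathbb N$ is infinite, has minimum $k_0$, and has gaps of at most $g$. The basic grid of Li et al. (2026) has $g=100$. A candidate $k$ is *admissible*, written $T_k=0$, if $\hat\theta_{t,k}\in\mathcal C_{t,i}$ for every candidate $i\le k$. With data $X_1,\dots,X_{t-1}$, BAWS selects the largest admissible window $\hat k_t\le t-1$ and forecasts $\hat\theta_{t,\hat k_t}$.

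Let $K_t$ be the supremum of the admissible windows when the infinite past is available. Its law does not depend on $t$, and $\hat k_t=K_t$ whenever $K_t<t$. At a fixed date we drop $t$ and write $f_i,\hat\theta_i,\tau_i,\mathcal C_i,K$ and $Y_j=X_{t-j}$.

### 2.2 The exponent associated with a threshold level

Let $\Sigma$ be the Hessian of $F$ at $\theta^*$. Let $\psi$ be the centered generalized score at $\theta^*$, with covariance $\Omega$. Both matrices are assumed positive definite. Li et al. (2026, Theorem 1) show that $i$ times the bootstrap excess loss converges in law to
$$
R=\tfrac12Z^\top\Sigma Z,\qquad Z\sim N(0,\Sigma^{-1}\Omega\Sigma^{-1}).
$$
Let $q$ be the $\beta$-quantile of $R$, and set
$$
\Gamma=\frac{\Sigma^{-1/2}\Omega\Sigma^{-1/2}}{2q},\qquad
\mathcal A=\tfrac12\operatorname{tr}(\Gamma\nabla^2)-\tfrac12x^\top\nabla .
$$
The operator $\mathcal A$ generates an Ornstein–Uhlenbeck process that is reversible with respect to $\pi=N(0,\Gamma)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$.

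Let $\lambda=\lambda(\beta)>0$ be the smallest Dirichlet eigenvalue of $-\mathcal A$ in the unit ball. It is simple. Let $\phi$ be its positive eigenfunction, with $\|\phi\|=1$, extended by zero. If $\zeta$ is the time at which the process started from $0$ reaches the unit sphere, the spectral expansion gives
$$
\mathbb P(\zeta>u)\sim\phi(0)\langle\phi,1\rangle e^{-\lambda u},\qquad u\to\infty. \tag{1}
$$

## 3 Length of the selected window

### 3.1 Finite memory

We begin with a qualitative statement that allows dependence. Put $Z_n=n^{-1/2}\sum_{j\le n}\psi(Y_j)$.

**Proposition 1.** *Let the data be stationary and ergodic, with $\hat\theta_n\to\theta^*$ almost surely. Suppose that*
$$
Z_n\Rightarrow N(0,\Omega),\qquad n\{f_n(\theta^*)-f_n(\hat\theta_n)\}=\tfrac12Z_n^\top\Sigma^{-1}Z_n+o_p(1),\qquad n\tau_n\xrightarrow{p}q .
$$
*Then $K<\infty$ almost surely.*

*Proof.* On $\{K=\infty\}$, each $\mathcal C_i$ with $i\in\mathcal K$ contains $\hat\theta_k$ for infinitely many $k$, and hence contains $\theta^*$. Suppose this event has positive probability. For a stationary ergodic sequence, conditioning on such an event does not change the limit law of normalized sums (Eagleson, 1976). Therefore
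$$
1=\mathbb P(\theta^*\in\mathcal C_i\mid K=\infty)\to\mathbb P(R\le q)=\beta,
$$
a contradiction. ∎

The three displayed assumptions follow from the conditions of Li et al. (2026), also for the moving block bootstrap with $\Omega$ the long-run variance. The proposition shows that the forecast converges in total variation to $\hat\theta_K$. If $\mathbb P(\hat\theta_k=\theta^*)=0$ for every $k$, then
$$
\liminf_{T\to\infty}\frac1T\sum_{k_0<t\le T}\mathbb E\big[F(\hat\theta_{t,\hat k_t})-F(\theta^*)\big]\ge\mathbb E\big[F(\hat\theta_K)-F(\theta^*)\big]>0 .
$$
Thus BAWS at a fixed level is inconsistent under stationarity.

### 3.2 An exact Pareto law

Replacing $\theta$ by $(2q)^{-1/2}\Sigma^{1/2}(\theta-\theta^*)$ does not affect admissibility. We call these the *standard coordinates*. Put $\xi_j=-(2q)^{-1/2}\Sigma^{-1/2}\psi(Y_j)$, which has covariance $\Gamma$, and $S_i=\xi_1+\dots+\xi_i$. Let $\mathbb B(x,\rho)$ denote a closed ball. We use the following conditions.

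- *(A1) Moments.* $\mathbb E|\psi(X_t)|^r<\infty$ for some $r>2+2\lambda$.
- *(A2) Approximation.* There are $\delta_0>0$, $p_0>\lambda$ and $C$ such that, for each $n$, with probability at least $1-Cn^{-p_0}$, all $i\ge n$ satisfy, in standard coordinates,
$$
\Big|\hat\theta_i-\frac{S_i}i\Big|\le i^{-1/2-\delta_0},\qquad
\mathbb B\Big(\frac{S_i}i,\frac{1-i^{-\delta_0}}{\sqrt i}\Big)\subseteq\mathcal C_i\subseteq\mathbb B\Big(\frac{S_i}i,\frac{1+i^{-\delta_0}}{\sqrt i}\Big).
$$
- *(A3) Continuity.* $\mathbb P(\theta^*\in\partial\mathcal C_i)=0$ for every $i$.

*Remark 1.* These conditions do not require a smooth loss. Section 4 derives them from assumptions on the distribution of the data.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) There are constants $0\le c_1\le c_2<\infty$ such that*
$$
\lim_{k\to\infty,\ k\in\mathcal K}k^\lambda\,\mathbb P(T_k=0)=c_1,\qquad \lim_{n\to\infty}n^\lambda\,\mathbb P(K\ge n)=c_2 .
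$$

*(ii) As $k_0\to\infty$, uniformly over candidate sets with gaps of at most $g$,*
$$
\sup_{k\in\mathcal K}\left|\frac{\mathbb P(T_k=0)}{\mathbb P(\zeta>\log(k/k_0))}-1\right|\to0 . \tag{2}
$$
*In particular, $c_1\sim\phi(0)\langle\phi,1\rangle k_0^\lambda$, and there is $k_*$ such that $c_1>0$ whenever $k_0\ge k_*$.*

Positivity requires some restriction on $k_0$. For the mean of a continuous distribution, $k_0=1$ gives $\mathcal C_1=\{Y_1\}$ and $K=1$ almost surely.

Formula (2) interprets $\beta$ for the full procedure. The family-wise error for window $k$ is approximately $\mathbb P(\zeta\le\log(k/k_0))$. It depends on the range of scales and not on the number of comparisons. For a fixed ratio $k/k_0$, solving for $\beta$ gives an asymptotically exact replacement for the Bonferroni correction. At bounded ratios, (2) is a weak limit of a kind familiar from change-point analysis (Csörgő and Horváth, 1997). The theorem shows that the relative error stays small however unlikely acceptance becomes.

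### 3.3 A critical level

Define
$$
\beta_c=\mathbb P(R\le\mathbb ER),\qquad N_T=\#\{t\le T:\hat k_t=t-1\}.
$$
Thus $N_T$ counts the dates on which BAWS uses the entire history.

**Theorem 2.** *Assume (A1)–(A3) and $k_0\ge k_*$.*

*(i) If $\beta<\beta_c$, then $\lambda>1$ and $\mathbb EK<\infty$. Almost surely the entire history is selected only finitely often.*

*(ii) If $\beta\ge\beta_c$, then $\lambda\le1$, with equality exactly at $\beta_c$, and $\mathbb EK=\infty$. Almost surely the entire history is selected infinitely often. More precisely,*
$$
\mathbb EN_T\asymp\begin{cases}\log T,&\beta=\beta_c,\\ T^{1-\lambda},&\beta>\beta_c,\end{cases}
\qquad \limsup_{T\to\infty}\frac{N_T}{\mathbb EN_T}\ge\frac12\quad\text{a.s.}
$$

*(iii) For every loss and distribution, $\mathbb P(\chi^2_d\le d)\le\beta_c\le\mathbb P(\chi_1^2\le1)\approx0.6827$.*

All levels considered by Li et al. (2026) are at least $0.8$ and fall under (ii). At these levels the selected window is bounded in probability, while its mean diverges.

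### 3.4 Dynamic candidate sets and Monte Carlo thresholds

The implementation of Li et al. (2026) adjusts the grid using $\hat k_{t-1}$ and computes each threshold from $B$ resamples. Neither feature makes the window grow.

**Proposition 2.** *Let the candidate set at date $t$ depend arbitrarily on the data and on earlier resamples, with minimum $k_0$ and gaps of at most $g$.*

*(i) With exact thresholds, (A1)–(A2) imply $\sup_t\mathbb P(\hat k_t\ge n)\le C(k_0/n)^\lambda$.*

*(ii) Let each threshold be an order statistic of $B$ resampled excess losses, with $B$ fixed and fresh resamples for each window. If (A1)–(A2) hold for the exact thresholds at some level $\beta'$, then $\sup_t\mathbb P(\hat k_t\ge n)=O(n^{-a})$ for every $a<\lambda(\beta')$.*

## 4 Window length for VaR and ES forecasts

Let $X_t$ be a real-valued loss, $v^*=\mathrm{VaR}_\alpha(X_t)$ and $e^*=\mathrm{ES}_\alpha(X_t)$. We consider the three scores used by Li et al. (2026). They are the squared loss, the check loss
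$$
S_V(x,v)=(\mathbf 1\{x<v\}-\alpha)(v-x),
$$
and the joint score of Fissler and Ziegel (2016),
$$
S_{V,E}(x,v,e)=S_V(x,v)+G_2(e)\Big\{e-v-\frac{(x-v)_+}{1-\alpha}\Big\}-\mathcal G_2(e),
$$
where $\mathcal G_2'(y)=G_2(y)=-1/(1+\exp y)$. The VaR estimate is the lower empirical quantile.

**Theorem 3.** *Suppose that $X_t$ has a density. Conditions (A1)–(A3) hold in each of the following cases.*

*(i) The squared loss, if $\mathbb E|X_t|^r<\infty$ for some $r>2+2\lambda$.*

*(ii) The check loss, if the density is positive and Hölder continuous near $v^*$.*

*(iii) The joint score, if the condition in (ii) holds and $\mathbb E(X_t)_+^r<\infty$ for some $r>2+2\lambda$.*

Only loss differences enter the procedure, so we may replace $\ell(x,\theta)$ by $\ell(x,\theta)-\ell(x,\theta^*)$. No moment is then needed for VaR. For the joint score with $\beta\ge0.69$, a fourth moment suffices, because $\lambda<1$. Its critical level lies between $0.632$ and $0.683$.

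**Example 1 (Mean and VaR).** For $d=1$ we have $\Gamma=z^{-2}$ with $z=\Phi^{-1}((1+\beta)/2)$. Then $\lambda$ is the smallest positive root of ${}_1F_1(-\lambda;\tfrac12;z^2/2)=0$. It depends neither on the distribution nor on the risk level $\alpha$.

| $\beta$ | $\beta_c\approx0.6827$ | 0.80 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $\lambda$ | 1 | 0.528 | 0.249 | 0.132 | 0.035 |

At the default $\beta=0.9$, multiplying a long window by 16 roughly halves its chance of being admissible.

For VaR, Proposition 2(ii) applies at every $\beta'$, and $\lambda(\beta')\to\infty$ as $\beta'\to0$ by (S.8) below. A fixed number of resamples therefore makes the far tail lighter than every power. The Pareto law and the phase transition are properties of the exact thresholds.

## 5 Conclusion

Under stationarity BAWS has a finite random memory, and for i.i.d. data the level $\beta$ sets the Pareto index of that memory. The index crosses one when the limiting threshold equals the mean excess loss. This crossing decides whether the full sample is selected infinitely often.

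We have not given a numerical value for $k_*$. For dependent data we have proved finite memory, but not the Pareto law.

---

# Supplementary Material

## A Additional theoretical results and proofs

Sections A.1–A.3 use standard coordinates, so $\theta^*=0$. In Sections A.1 and A.2, the constants $C$ depend only on the distribution, the loss, $\beta$ and $g$. In particular, they do not depend on $k_0$.

### A.1 Auxiliary results

This subsection assumes only (A1)–(A2). For a Brownian motion $W$ with covariance $\Gamma$, put $U_s=W_s/\sqrt s$. In logarithmic time, $U$ is the stationary process with generator $\mathcal A$.

Given $\delta\in(0,1/4]$, let $s_0=\max(4^{1/\delta},4g^2)$. Call a real number $s$ *regular* if $s\ge s_0$ and every integer $i\in[s-g\sqrt s,s]$ satisfies
$$
|\sqrt s\,\hat\theta_i-U_s|\le s^{-\delta},\qquad
\mathbb B(U_s,1-s^{-\delta})\subseteq\sqrt s\,\mathcal C_i\subseteq\mathbb B(U_s,1+s^{-\delta}). \tag{S.1}
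$$
Let $\mathcal D=\{k_02^j:j\ge0\}$ and $\mathcal F_m=\sigma(Y_j,W_s:j,s\le m)$.

**Lemma S.1.** *There are $\delta$ and $p>\lambda$, not depending on $k_0$, and a construction of $W$ such that, for every $m\in\mathcal D$, the process $W_{m+\cdot}-W_m$ is independent of $\mathcal F_m$ and*
$$
\mathbb P(\text{some }s\in[m,2m)\text{ is not regular})\le Cm^{-p}.
$$

*Proof.* By Götze and Zaitsev (2011, Theorem 2), $n$ centered i.i.d. vectors with nonsingular covariance and finite $r$th moment can be coupled with i.i.d. Gaussian vectors of the same covariance so that the largest difference of partial sums has $r$th moment at most $Cn$. Apply this independently on the blocks $(0,k_0]$ and $(m,2m]$, $m\in\mathcal D$. Recover each $Y_j$ from its conditional law given $\xi_j$, and interpolate with independent Brownian bridges. This gives the independence statement. By Minkowski's inequality,
$$
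\mathbb E\max_{i\le2m}|S_i-W_i|^r\le Cm .
$$

Choose $p\in(\lambda,\min\{p_0,r/2-1\})$ and $\epsilon\in(0,1/8)$ with $r(1/2-\epsilon)-1\ge p$. By Markov's inequality and Gaussian tail bounds, outside an event of probability $Cm^{-p}$ we have
$$
|S_i-W_i|\le m^{1/2-\epsilon},\qquad |W_s|\le m^{5/8},\qquad |W_s-W_i|\le m^{3/8}
$$
for all $s\in[m,2m)$ and all integers $i\in[s-g\sqrt s,s]$, once $m$ is large. Then $|\sqrt s\,S_i/i-U_s|\le Cm^{-\epsilon}$ and $\sqrt{s/i}=1+O(m^{-1/2})$. Together with (A2), this gives (S.1) for any fixed $\delta<\min(\epsilon,\delta_0)$ and all large $m$. Enlarging $C$ covers the remaining $m$. ∎

Fix a length $n$, and define
$$
b(s)=s^{-\delta}+(s/n)^\delta,\qquad H^\pm=\{|U_s|\le1\pm b(s)\text{ for all }m\le s\le n/L\}.
$$
The first term of $b$ absorbs the approximation errors in (S.1). The second absorbs the distance between a long-window estimate and $\theta^*$. Let $\gamma>0$ be the gap between the first two Dirichlet eigenvalues.

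**Lemma S.2.** *Let $m\in\mathcal D$, $m,L\ge s_0$ and $2mL\le n$. For $A_1\in\mathcal F_m$ and $A_2\in\sigma(W_s:s\ge n/L)$, put*
$$
a_1(x)=\mathbb P(A_1\mid U_m=x)\mathbf 1\{|x|\le2\},\qquad a_2(x)=\mathbb P(A_2\mid U_{n/L}=x)\mathbf 1\{|x|\le2\}.
$$
*Then*
$$
\Big|\Big(\frac n{mL}\Big)^{\lambda}\mathbb P(A_1\cap H^\pm\cap A_2)-\langle a_1,\phi\rangle\langle a_2,\phi\rangle\Big|
\le C\|a_1\|\|a_2\|\Big\{m^{-\delta/2}+L^{-\delta/2}+\Big(\frac{mL}n\Big)^{\gamma}\Big\}. \tag{S.2}
$$
*If $m/2\in\mathcal D$ and $A_1\subseteq A_1'\in\mathcal F_{m/2}$, then $\|a_1\|\le C\,\mathbb P(A_1')$. If $A_2\subseteq A_2'\in\sigma(W_s:s\ge2n/L)$, then $\|a_2\|\le C\,\mathbb P(A_2')$.*

*Proof.* For $\omega\in[2,4]$, the transition density from $U_1$ to $U_\omega$ relative to $\pi$ is symmetric. It is uniformly bounded when either argument has norm at most $2$. The two norm bounds follow from this and the Markov property.

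Divide $[m,n/L]$ into $N$ intervals with the same endpoint ratio $\omega\in[2,4]$. For $\rho\in[1/2,3/2]$ define
$$
Q_\rho h(x)=\mathbb E\Big[h(U_\omega);\ \sup_{[1,\omega]}|U|\le\rho\ \Big|\ U_1=x\Big].
$$
The kernel of $Q_\rho$ relative to $\pi$ is uniformly bounded and nondecreasing in $\rho$. Its total mass is $w_\omega(\rho)=\mathbb P(\sup_{[1,\omega]}|U|\le\rho)$.

Gaussian measures are log-concave (Borell, 1974), so $\log w_\omega$ is concave. Since $w_\omega(1/4)\ge w_4(1/4)>0$, the functions $w_\omega$ are uniformly Lipschitz on $[1/2,3/2]$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$
\|Q_\rho-Q_1\|^2\le C|w_\omega(\rho)-w_\omega(1)|\le C|\rho-1| .
$$

On the $j$th interval, replace $1\pm b$ by a constant $\rho_j$, using either the minimum on every interval or the maximum on every interval. The two resulting events bracket $H^\pm$. For either choice,
$$
\sum_j|\rho_j-1|^{1/2}\le C(m^{-\delta/2}+L^{-\delta/2}),
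$$
and the intersection with $A_1\cap A_2$ has probability $\langle a_1,Q_{\rho_1}\cdots Q_{\rho_N}a_2\rangle$.

The operator $\omega^\lambda Q_1$ has norm one. Expanding the product therefore yields
$$
\big\|\omega^{\lambda N}Q_{\rho_1}\cdots Q_{\rho_N}-(\omega^\lambda Q_1)^N\big\|\le\prod_j\big(1+C|\rho_j-1|^{1/2}\big)-1\le C(m^{-\delta/2}+L^{-\delta/2}).
$$
Finally, $(\omega^\lambda Q_1)^N$ is within $\omega^{-\gamma N}$ of the projection onto $\phi$, and $\omega^N=n/(mL)$. This proves (S.2). ∎

Let $\nu$ be the least $m\in\mathcal D$ such that every $s\ge m$ is regular. It is almost surely finite and at least $s_0$. Let $\mathcal L=\{s_02^l:l\ge0\}$, and let $M$ be the least $L\in\mathcal L$ with $|U_n|+2\le L^{1/4}$. Since $\delta\le1/4$,
$$
|\sqrt n\,\theta-U_n|\le2\quad\Longrightarrow\quad\sqrt n\,|\theta|\le M^{1/4}\ \text{ and }\ \sqrt s\,|\theta|\le(s/n)^\delta\text{ for }s\le n/M. \tag{S.3}
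$$

Define
$$
J_n=\{|U_s|\le1+b(s)\text{ for all }s\in[\nu,n/M]\},
$$
where an empty interval imposes no condition. Let $I_n$ be the event that some point $\theta$ has the following property: for every real $s\in[k_0,n]$, there is an integer $i\in[s-g\sqrt s,s]$ with $\theta\in\mathcal C_i$. The event $I_n$ depends only on $Y_1,\dots,Y_n$, and it occurs whenever a window of length at least $n$ is admissible.

We have $I_n\subseteq J_n$. Indeed, if $\nu\le n/M$, then (S.1) at $n$ shows that (S.3) applies to $\theta$. Now (S.1) at $s\in[\nu,n/M]$ gives $|U_s|\le1+b(s)$.

**Lemma S.3.** *Let $\kappa=(p-\lambda)/2$. For $n\ge k_0$, $m\in\mathcal D$ and $L\in\mathcal L$,*
$$
\mathbb P(I_n)\le\mathbb P(J_n)\le C(k_0/n)^\lambda, \tag{S.4}
$$
$$
\mathbb P\big(J_n\setminus\{\nu\le m,\ M\le L\}\big)\le C(k_0/n)^\lambda(m^{-\kappa}+L^{-\kappa}). \tag{S.5}
$$

*Proof.* For $m>k_0$, let $O_m$ be the event that some $s\in[m/2,m)$ is not regular. Let $O_{k_0}$ be the whole space. Then $\{\nu=m\}\subseteq O_m\in\mathcal F_m$. We claim that
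$$
\mathbb P(J_n,\ \nu=m,\ M=L)\le C(mL/n)^\lambda\min\{\mathbb P(O_m),\mathbb P(M=L)\}.
$$
This is immediate if $m<s_0$ or $4mL>n$. Otherwise, apply Lemma S.2 with $2m$ in place of $m$, with $A_1=A_1'=O_m$ and $A_2=A_2'=\{M=L\}$.

The probability $\mathbb P(M=L)$ decays faster than every power of $L$. For $m=k_0$, the minimum is thus at most $CL^{-\lambda-\kappa}$. For $m>k_0$, it is at most
$$
\mathbb P(O_m)^{(\lambda+\kappa)/p}\,\mathbb P(M=L)^{\kappa/p}\le C(mL)^{-\lambda-\kappa}.
$$
Summing these geometric bounds proves both inequalities. ∎

The Brownian version of the largest test statistic for window $k$ is
$$
D(m,k)=\sup_{m\le s\le k}\big|U_s-\sqrt s\,W_k/k\big| .
$$
We treat the two limits of Theorem 1 together. For the first limit, the only *permitted* value of $k$ is $n$. For the second, every real $k\ge n$ is permitted. In either case, let $\Xi(m,n)$ be the infimum of $D(m,k)$ over permitted $k$. By scaling, the law of $(U_m,\Xi(m,n))$ depends only on $n/m$.

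**Lemma S.4.** *The infimum is almost surely attained. For $x\ge1$,*
$$
\mathbb P(\Xi(1,x)\le1)\le Cx^{-\lambda},\qquad\mathbb P(\Xi(1,x)=1)=0 .
$$

*Proof.* The function $D(m,k)$ is continuous in $k$. It tends to infinity because $W_k/k\to0$ and $U$ is unbounded. Hence the infimum is attained.

If $\Xi(k_0,n)\le1$, some $\theta=W_k/k$ satisfies $|U_s-\sqrt s\,\theta|\le1$ on $[k_0,n]$. Then $J_n$ occurs by (S.3), and (S.4) gives the first bound.

For fixed $k$, $D(1,k)$ is a continuous seminorm $\|W\|_k$ of the path. Let $h$ range over a countable set of Cameron–Martin paths that is dense for locally uniform convergence. Let $\mathcal N_h$ consist of the paths $w$ with $\Xi(1,x)=1$ for which some permitted $k$ satisfies $\|w\|_k\le1$ and $\|w+h\|_k\le1/2$. These sets cover $\{\Xi(1,x)=1\}$ up to a null set.

For $w\in\mathcal N_h$ and $0<u\le1$, convexity gives $\|w+uh\|_k<1$, so $w+uh\notin\mathcal N_h$. The translates $\mathcal N_h+uh$, $0\le u\le1$, are therefore disjoint. If $\mathcal N_h$ had positive probability, all of them would, by the Cameron–Martin theorem. This is impossible for uncountably many disjoint sets. ∎

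### A.2 Proof of Theorem 1

For real $s\ge k_0$, let $[s]$ be the largest candidate not exceeding $s$. Take $n\in\mathcal K$, and let $E_n$ be the event that $[k]$ is admissible for some permitted $k$. Thus $E_n$ is $\{T_n=0\}$ in the first case and $\{K\ge n\}$ in the second. Since the gaps are bounded, it suffices to take limits along $\mathcal K$.

**Step 1: separating the two ends.** Fix $m\in\mathcal D$ with $m\ge s_0$, $L\in\mathcal L$ and $\epsilon\in(0,1)$. Put
$$
A_1=\{0\in\mathcal C_i\text{ for all candidates }i<m\},\qquad A_2=\{\Xi(n/L,n)\le1\}.
$$
Define $A_1^+$ by requiring each of these $\mathcal C_i$ to meet $\mathbb B(0,\epsilon)$, and $A_1^-$ by requiring each to contain it. Let
$$
A_2^\pm=\{\Xi(n/L,n)\le1\pm\epsilon\},\qquad E^\pm=A_1^\pm\cap H^\pm\cap A_2^\pm .
$$
Take $n$ so large that $n\ge2mL$, $L^{1/4}\le\epsilon\sqrt n$ and $2(n/L)^{-\delta}\le\epsilon$.

Work on $G=\{\nu\le m,\ M\le L\}$. Let $k$ be permitted and $\theta=\hat\theta_{[k]}$. For $s\le k$, (S.1) gives $\sqrt s\,|\theta-W_k/k|\le k^{-\delta}$. Using (S.1) at $s$,
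$$
D(n/L,k)\le1-\epsilon\ \Longrightarrow\ \theta\in\bigcap_{n/L\le s\le k}\mathcal C_{[s]}\ \Longrightarrow\ D(n/L,k)\le1+\epsilon .
$$
If the middle statement holds, then $\theta\in\mathcal C_n$ and (S.3) applies. In that case $|\theta|\le\epsilon$ and
$$
A_1^-\cap H^-\ \Longrightarrow\ \theta\in\bigcap_{k_0\le s\le n/L}\mathcal C_{[s]}\ \Longrightarrow\ A_1^+\cap H^+ .
$$
Hence $E^-\cap G\subseteq E_n\cap G\subseteq E^+$.

We know that $E_n\subseteq J_n$. To see that $E^-\subseteq J_n$ as well, suppose $E^-$ occurs and take $s\in[\nu,n/M]$.

- If $s<m$, then $0\in\mathcal C_{[s]}$, and (S.1) gives $|U_s|\le1+s^{-\delta}$.
- If $m\le s\le n/L$, then $H^-$ gives $|U_s|\le1$.
- If $s>n/L$, then $A_2^-$ and (S.3), applied to the minimizing $\theta=W_k/k$, give $|U_s|\le1+(s/n)^\delta$.

By (S.5), with $\Delta=C(k_0/n)^\lambda(m^{-\kappa}+L^{-\kappa})$,
$$
\mathbb P(E^-)-\Delta\le\mathbb P(E_n)\le\mathbb P(E^+)+\Delta . \tag{S.6}
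$$

**Step 2: part (i).** Let $a_j$ and $a_j^\pm$ be the functions attached to $A_j$ and $A_j^\pm$ in Lemma S.2. They do not depend on $n$; for $j=2$ this follows from scaling. As $\epsilon\to0$, we have $a_j^\pm\to a_j$ in $L^2(\pi)$, by closedness of the regions, (A3) and Lemma S.4.

If $m>k_0$, then $A_1\subseteq I_{m/2}$. Also $A_2\subseteq\{\Xi(2n/L,n)\le1\}$. Lemmas S.2–S.4 therefore give
$$
\|a_1\|\le C(k_0/m)^\lambda,\qquad\|a_2\|\le CL^{-\lambda}.
$$
The first bound is trivial when $m=k_0$.

Apply (S.2) to both sides of (S.6). Let $n\to\infty$ and then $\epsilon\to0$. With $\kappa'=\min(\kappa,\delta/2)$, we obtain
$$
\limsup_{n\to\infty}\Big|\Big(\frac n{k_0}\Big)^\lambda\mathbb P(E_n)-\Big(\frac{mL}{k_0}\Big)^\lambda\langle a_1,\phi\rangle\langle a_2,\phi\rangle\Big|\le C(m^{-\kappa'}+L^{-\kappa'}). \tag{S.7}
$$
The subtracted term does not depend on $n$, and the right side can be made arbitrarily small. The upper and lower limits of $n^\lambda\mathbb P(E_n)$ are thus finite and equal. The inclusion $\{T_n=0\}\subseteq\{K\ge n\}$ gives $c_1\le c_2$.

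**Step 3: part (ii).** Now $E_n=\{T_n=0\}$ and $\Xi=D$. For $y\ge1$, put
$$
V_u=U_s-\sqrt s\,W_y/y,\qquad s=ye^{-u}.
$$
This Gaussian process is independent of $W_y$ and has covariance $(e^{-|u-u'|/2}-e^{-(u+u')/2})\Gamma$. It is therefore the process with generator $\mathcal A$ started from $0$. By Lemma S.4,
$$
\mathbb P(D(1,y)\le1)=\mathbb P(\zeta>\log y).
$$

Take $y=L$, so that $U_1=V_{\log L}+W_L/L$. The function $\phi$ is Lipschitz, and $\mathbb E[\phi(V_u);\zeta>u]=e^{-\lambda u}\phi(0)$. Independence and (1) give
$$
L^\lambda\langle a_2,\phi\rangle=L^\lambda\,\mathbb E\big[\phi(V_{\log L}+W_L/L);\ \zeta>\log L\big]=\phi(0)+O(L^{-1/2}).
$$

It suffices to prove that the ratio in (2) tends to one along every sequence of candidate sets and windows $n$ with $k_0\to\infty$ and $n/k_0\to x\in[1,\infty]$.

Suppose $x<\infty$. The event $\{\nu=k_0\}$ has probability tending to one. On it, (S.1) gives
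$$
D(k_0,n)\le1-2k_0^{-\delta}\ \Longrightarrow\ E_n\ \Longrightarrow\ D(k_0,n)\le1+2k_0^{-\delta}.
$$
Since $D(1,y)$ is continuous in $y$ and $D(1,x)$ has no atom at $1$, both terms of the ratio tend to $\mathbb P(\zeta>\log x)>0$.

Suppose $x=\infty$, and take $m=k_0$. Then $A_1^\pm$ is the whole space, and none of the functions $a_j^\pm$ depends on $k_0$ or $n$. The derivation of (S.7) therefore applies along the sequence. Letting $L\to\infty$ afterwards gives
$$
(n/k_0)^\lambda\,\mathbb P(E_n)\to\langle1,\phi\rangle\phi(0).
$$
By (1), this proves (2). The statement about $c_1$ follows from (1) and (2) by letting $k\to\infty$. ∎

### A.3 Proofs of Theorem 2 and Proposition 2

*Proof of Theorem 2.* The function $h(x)=1-|x|^2$ vanishes on the unit sphere, and $-\mathcal Ah=h+\operatorname{tr}\Gamma-1$. Moreover, $\operatorname{tr}\Gamma=\mathbb ER/q$. Taking the inner product with $\phi$ gives
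$$
\lambda-1=\Big(\frac{\mathbb ER}q-1\Big)\frac{\langle\phi,1\rangle}{\langle\phi,h\rangle}, \tag{S.8}
$$
and the last ratio is at least one. Thus $\lambda-1$ has the sign of $\beta_c-\beta$. The statements about $\mathbb EK$ follow from Theorem 1.

Let $\mathcal E_t=\{\hat k_t=t-1\}$. This event is empty unless $t-1\in\mathcal K$, and along those dates $\mathbb P(\mathcal E_t)\sim c_1t^{-\lambda}$. Hence $\mathbb EN_T\asymp\sum_{t\le T}t^{-\lambda}$. Part (i) follows from the Borel–Cantelli lemma.

Let $\lambda\le1$; constants may now depend on $k_0$. For $s<t$, the event $\mathcal E_s$ depends on $X_1,\dots,X_{s-1}$. If $t-s\ge k_0$, then $\mathcal E_t$ implies the event $I_{t-s}$ at date $t$, which depends on $X_s,\dots,X_{t-1}$. Independence and (S.4) give
$$
\mathbb P(\mathcal E_s\cap\mathcal E_t)\le Cs^{-\lambda}(t-s)^{-\lambda}.
$$
The same bound is immediate for $t-s<k_0$. It follows that $\mathbb EN_T^2\le C(\mathbb EN_T)^2$ for large $T$. By the Paley–Zygmund inequality and Fatou's lemma, the event
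$$
\mathcal E=\{\limsup_T N_T/\mathbb EN_T\ge1/2\}
$$
has positive probability.

It remains to prove a zero–one law. Fix $j$, and define $\mathcal E_t^j$ like $\mathcal E_t$, but omit the comparisons with windows longer than $t-1-j$. This event is invariant under permutations of $X_1,\dots,X_j$.

An omitted window consists of $X_l,\dots,X_{t-1}$ for some $l\le j$. Estimators and regions are symmetric in the sample, so (A2) applies to the sequence $X_l,X_{l+1},\dots$. Almost surely, for large $t$, the region of this window contains the ball of radius $1/(2\sqrt t)$ around the average of its standardized scores. That average differs from the full-sample average by $O(1/t)$, and the full-sample average differs from $\hat\theta_{t,t-1}$ by $o(t^{-1/2})$.

All omitted comparisons are therefore passed for large $t$. Since $\mathbb EN_T\to\infty$, the event $\mathcal E$ agrees almost surely with an event invariant under permutations of $X_1,\dots,X_j$. This holds for every $j$, so the Hewitt–Savage law gives $\mathbb P(\mathcal E)=1$. This proves (ii).

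For (iii), $R/\mathbb ER$ is a convex combination of $d$ independent $\chi_1^2$ variables. By Roosta-Khorasani, Székely and Ascher (2015, Theorem 2 of the arXiv version), every such combination satisfies
$$
\mathbb P(\chi_d^2/d<x)\le\mathbb P(R/\mathbb ER<x)\le\mathbb P(\chi_1^2<x),\qquad x<1 .
$$
Let $x\uparrow1$. ∎

*Proof of Proposition 2.* The event $I_n$ does not refer to a candidate set, and it contains $\{\hat k_t\ge n\}$. Part (i) is therefore (S.4).

For (ii), mark a candidate if all its $B$ resampled excess losses are at most its exact level-$\beta'$ threshold. Given the data and the candidate set, the marks are independent, and each has probability at least $(\beta')^B$.

Fix $\epsilon\in(0,1)$ and put $m=\lceil n^\epsilon\rceil$. If the candidate set reaches $n$ and $n$ is large, each interval $[s-g\sqrt s,s]$ with $m\le s\le n$ contains at least $\sqrt m/2$ candidates. These intervals determine $O(n)$ sets of integers. Outside an event of probability $Cn\exp(-c\sqrt m)$, each contains a marked candidate.

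In that case, $\hat k_t\ge n$ implies the event $I_n$ for level $\beta'$ and minimum window $m$. By (S.4), its probability is $O(n^{-(1-\epsilon)\lambda(\beta')})$. Since $\epsilon$ is arbitrary, (ii) follows. ∎

### A.4 Verification for the scoring functions: proof of Theorem 3

We return to the original coordinates. Let $f_0$ be the density at $v^*$, and put $w(e)=1-G_2(e)/(1-\alpha)>1$. The influence functions $\eta=-\Sigma^{-1}\psi$ and the Hessians are as follows.

| Score | $\eta(x)$ | $\Sigma$ |
|---|---|---|
| Squared | $x-\mathbb EX_t$ | $2$ |
| Check | $\eta_V(x)=(\alpha-\mathbf 1\{x\le v^*\})/f_0$ | $f_0$ |
| Joint | $\big(\eta_V(x),\ v^*+(x-v^*)_+/(1-\alpha)-e^*\big)$ | $\operatorname{diag}(f_0w(e^*),G_2'(e^*))$ |

**Condition (A1).** The moment bound is assumed, or follows from boundedness of $\eta_V$. The covariance matrices are nonsingular because $X_t$ has a density.

**Condition (A2).** By summing over dyadic blocks, it suffices to treat $i\in[n,2n]$ for large $n$. We write $\approx$ for equality up to $O(n^{-c})$ for some $c>0$, with nonrandom constants and uniformly in $i$. Let $\mathbb P_i$ and $\mathbb P_i^*$ be the empirical measures of the sample and the resample, and put
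$$
z_i=\sqrt i\,\mathbb P_i\eta,\qquad z_i^*=\sqrt i\,(\mathbb P_i^*-\mathbb P_i)\eta .
$$

*Linear terms.* Choose $p_0\in(\lambda,r/2-1)$ and $\epsilon>0$ with $r(1/2-\epsilon)-1\ge p_0$. Put $b_n=n^{1/2-\epsilon}$. Outside an event of probability $Cn^{-p_0}$, we have $|\eta(Y_j)|\le b_n$ for all $j\le2n$.

Truncation at $b_n$ changes the mean by $O(b_n^{1-r})=o(n^{-1/2})$ and the second moments by $O(b_n^{2-r})$. Apply Bernstein's inequality to the truncated coordinates and their products. Outside a further event of probability $C\exp(-c\log^2n)$, all $i\in[n,2n]$ satisfy
$$
|z_i|\le\log n,\qquad\mathbb P_i\eta\eta^\top\approx\mathbb E\eta\eta^\top .
$$
It follows that $\mathbb P_i|\eta|^3\le Cb_n$.

For a normalized sum of $i$ standardized i.i.d. vectors, the normal approximation error over convex sets is at most $C_d/\sqrt i$ times the third absolute moment (Bentkus, 2003). Hence, on these events, the conditional law of $z_i^*$ is within $O(n^{-c})$ of the law of $Z$, uniformly over convex sets. In particular, $|z_i^*|\le\log n$ with conditional probability $1-O(n^{-c})$.

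*Expansions.* We claim that, outside an event of probability $Cn^{-p_0}$:

- (a) $\sqrt i\,(\hat\theta_i-\theta^*)\approx z_i$.
- (b) $\sqrt i\,(\hat\theta_i^{(b)}-\hat\theta_i)\approx z_i^*$ with conditional probability $1-O(n^{-c})$.
- (c) $i\{f_i(\hat\theta_i+h/\sqrt i)-f_i(\hat\theta_i)\}\approx\frac12h^\top\Sigma h$ for $|h|\le2\log n$, and the left side exceeds $q+1$ for all other $h$.

These claims imply (A2). By (b) and (c), $i$ times the bootstrap excess loss is $\approx\frac12z_i^{*\top}\Sigma z_i^*$ with conditional probability $1-O(n^{-c})$. Since $R$ has a continuous positive density near $q$, we get $i\tau_i\approx q$. By (c), the set $\sqrt i\,(\mathcal C_i-\hat\theta_i)$ lies between two ellipsoids $\{\frac12h^\top\Sigma h\le q\pm O(n^{-c})\}$. Now use (a) and pass to standard coordinates.

For the squared loss, the three expansions are identities.

*The check loss.* We use the argument of Bahadur (1966). Let $\mathbb F_i$ and $\mathbb F_i^*$ be the two empirical distribution functions. For $|u|\le5\log n$, the number of observations between $v^*$ and $v^*+u/\sqrt i$ is binomial. By Hölder continuity, its mean is $\sqrt i\,\{f_0|u|+O(n^{-c})\}$. By Bernstein's inequality, it deviates from its mean by more than $n^{1/3}$ with probability at most $2\exp(-n^{1/7})$.

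Take a union bound over $i$ and over a grid of mesh $1/n$ in $u$, and use monotonicity between grid points. This gives, uniformly in $u$,
$$
\sqrt i\,\{\mathbb F_i(v^*+u/\sqrt i)-\alpha\}\approx f_0(u-z_i). \tag{S.9}
$$
Given such a sample, the bootstrap counts are binomial with the observed counts as their means. The same argument gives, with conditional probability $1-O(n^{-c})$,
$$
\sqrt i\,\{\mathbb F_i^*(v^*+u/\sqrt i)-\alpha\}\approx f_0(u-z_i-z_i^*). \tag{S.10}
$$
Monotonicity yields (a) and (b). The empirical check loss $f_i^V$ has right derivative $\mathbb F_i-\alpha$. Integrating (S.9) gives the expansion in (c), and convexity gives the rest of (c).

*The joint score.* Following Rockafellar and Uryasev (2002), put
$$
\hat e_i=\min_v\Big\{v+\frac{\mathbb P_i(X-v)_+}{1-\alpha}\Big\}.
$$
The function in braces equals $f_i^V(v)/(1-\alpha)+\mathbb P_iX$, so it is minimized at the empirical quantile $\hat v_i$. Direct substitution gives
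$$
f_i(v,e)-f_i(\hat v_i,\hat e_i)=w(e)\{f_i^V(v)-f_i^V(\hat v_i)\}+\int_{\hat e_i}^e(y-\hat e_i)G_2'(y)\,dy . \tag{S.11}
$$
Both terms are nonnegative, so $\hat\theta_i=(\hat v_i,\hat e_i)$.

The second coordinate of $z_i$ differs from $\sqrt i\,(\hat e_i-e^*)$ by
$$
\frac{\sqrt i\,\{f_i^V(v^*)-f_i^V(\hat v_i)\}}{1-\alpha}=O\big(n^{-1/2}\log^2n\big),
$$
by (S.9). The same bound holds for the resample by (S.10). This proves (a) and (b).

The expansion in (c) follows from (S.11), the result for the check loss, and smoothness of $G_2$. If $|h|>2\log n$, one coordinate of $h$ exceeds $\log n$ in absolute value. The corresponding term of (S.11) is then at least $c\,i^{-1}\log^2n$. Here we use $w>1$ and the fact that the check-loss difference and the integral both increase away from their zeros. This completes (c).

**Condition (A3).** For the squared and check losses, $\mathcal C_i$ is an interval that shifts with the sample. Each line in direction $(1,\dots,1)$ therefore contains at most two samples with $\theta^*\in\partial\mathcal C_i$. By Fubini's theorem, these samples form a Lebesgue-null set.

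For the joint score, the threshold is one of finitely many bootstrap excess losses. Hence $\theta^*\in\partial\mathcal C_i$ implies
$$
f_i(\theta^*)-f_i(\hat\theta_i^{(b)})=0
$$
for one of the $i^i$ choices of resampling indices. Fix such a choice. The left side is continuous in the sample. It is real analytic on each open convex cell defined by a strict ordering of $Y_1,\dots,Y_i,v^*$.

The closure of every cell contains $(v^*,\dots,v^*)$. At that point, (S.11) shows that the left side equals
$$
\int_{v^*}^{e^*}(y-v^*)G_2'(y)\,dy>0 .
$$
The function is therefore not identically zero on any cell, and its zero set is Lebesgue-null. Since the sample has a density, (A3) holds in all three cases. ∎
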